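# A SPECTRAL RADIUS FORMULA FOR METRIC REGULARITY OF COMPOSITE MULTIFUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=G\circ f$ act in a Banach space, where $G$ is a closed convex multifunction and $f$ is strictly differentiable. At a fixed point satisfying Robinson's condition, we determine the exact exponential rate of the regularity moduli of the iterates of $F$, the moduli being taken with Lipschitz control of the intermediate points. The rate is the reciprocal of the distance from $0$ to a spectrum defined by range conditions alone. The same method extends the Aubin–Frankowska–Olech controllability theorem and Smirnov's stability theorem, in range form, to everywhere defined closed convex processes on arbitrary Banach spaces.

*Mathematics Subject Classification:* 49J53, 47A10, 93B05.

*Key words and phrases:* Metric regularity, Composite multifunction, Convex process, Spectral radius, Controllability.

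## 1. INTRODUCTION

The open mapping theorem turns surjectivity into an estimate. Robinson [12] in 1972 and Ng [10] in 1973 carried it over to closed convex processes, that is, multifunctions whose graphs are closed convex cones. Ursescu [16] in 1975 and Robinson [13] in 1976 treated all closed convex graphs: if $G:X\rightrightarrows Y$ is a closed convex multifunction between Banach spaces and $b\in G(a)\cap\operatorname{int}G(X)$, then for some $\tau,\delta>0$,

$$d(x,G^{-1}(y))\le\tau\, d(y,G(x))\qquad\forall (x,y)\in B(a,\delta)\times B(b,\delta).$$

This property is called metric regularity, and the infimum of such $\tau$ is the modulus $\operatorname{reg}G(a|b)$; see [8] for a survey. In 2009, Zheng and Ng [17] combined this result with the Lyusternik–Graves theorem by studying composites $G\circ f$. For $f$ continuous at $a$ they proved

$$\operatorname{reg}(G\circ f)(a|b)\le \operatorname{reg}f(a|f(a))\,\operatorname{reg}G(f(a)|b), \tag{1.1}$$

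and they showed that the inequality may be strict.

Under repeated composition, the loss in an estimate such as (1.1) can grow exponentially, so one would like to know the true rate. For a surjective bounded operator $T$ on a complex Banach space, Makai and Zemánek [9] found it in 1983:

$$\lim_{n\to\infty}\big(\operatorname{reg}T^n(0|0)\big)^{1/n}=\frac1{\inf\{|\lambda|: T-\lambda I\text{ is not onto}\}}. \tag{1.2}$$

The complex analysis behind such formulas does not apply directly to a convex graph, which is not preserved by Cauchy integrals.

For convex processes, a spectral theory has been developed in finite dimensions. In 1986, Aubin, Frankowska and Olech [2] characterized the controllability of $x'\in H(x)$, for an everywhere defined closed convex process $H$ on $\mathbb R^d$, through the eigenvectors and invariant subspaces of the adjoint process. Smirnov [15] characterized the existence of decaying solutions in similar terms. Eising and Camlibel [7] obtained discrete-time results in $\mathbb R^d$ under a weaker condition on the domain. In Banach spaces, Phat and Dieu [11] approached controllability through a theorem of Krein–Rutman type. These methods produce eigenvectors, which need not exist in the absence of compactness or of cones with interior points.

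In this paper we extend (1.2) to composite multifunctions with neither of these assumptions. Let $H:X\rightrightarrows X$ be closed and convex with $0\in H(0)$. Write $X_{\mathbb C}$ for the complexification of $X$ and $\mathcal L$ for the complex linear span of $\operatorname{gph}(H)$; no closure is taken. Define

$$\sigma_{\mathbb R}(H):=\big\{\lambda\in\mathbb R:\ 0\notin\operatorname{int}\{y-\lambda x:(x,y)\in\operatorname{gph}(H)\}\big\},$$

$$\sigma_{\mathbb C}(H):=\big\{\lambda\in\mathbb C:\ \{y-\lambda x:(x,y)\in\mathcal L\}\ne X_{\mathbb C}\big\},$$

$$\sigma(H):=\big(\sigma_{\mathbb R}(H)\cap[0,+\infty)\big)\cup\sigma_{\mathbb C}(H).$$

Thus $\sigma_{\mathbb R}(H)$ records where the Robinson–Ursescu hypothesis fails for $H-\lambda I$. Theorem 3.2 states that if $H$ is the linearization of $F=G\circ f$ at a fixed point $a$ satisfying Robinson's condition, then

$$\lim_{n\to\infty}\big(\operatorname{reg}_nF(a)\big)^{1/n}=\frac1{d(0,\sigma(H))}.$$

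Here $\operatorname{reg}_nF(a)$ is the modulus of the $n$-fold composite with Lipschitz control of the intermediate points. For convex $F$ in finite dimensions it equals $\operatorname{reg}F^n(a|a)$. In infinite dimensions the formula is false without that control.

The proof rests on an open mapping theorem for power series with coefficients in a closed convex cone (Theorem 3.1). In Section 4 we use it to obtain criteria for controllability and exponential decay in Banach spaces.

Throughout, $X,Y,Z,W$ are real Banach spaces, $X\neq\{0\}$, and products carry the maximum norm. We write $B_X$ for the closed unit ball and $B(a,r)$ for an open ball. We use the conventions $d(x,\emptyset)=+\infty$ and $1/(+\infty)=0$. Three known results will be needed.

**Lemma 1.1** ([10, 12]). *Let $K\subset Z$ be a closed convex cone and $S:Z\to X$ a bounded linear operator with $S(K)=X$. Then there is $c>0$ such that every $y\in X$ equals $Sw$ for some $w\in K$ with $\|w\|\le c\|y\|$.*

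**Lemma 1.2** ([13]; the proof does not use closedness). *If $\Gamma:X\rightrightarrows X$ is convex and $tB_X\subset\Gamma(sB_X)$, where $s,t>0$, then*

$$d(x,\Gamma^{-1}(y))\le\frac{s+\|x\|}{t-\|y\|}\,d(y,\Gamma(x))\qquad\forall (x,y)\in X\times B(0,t).$$

**Lemma 1.3** ([14]). *Let $C\subset W$ be closed and convex, and let $h:X\to W$ be strictly differentiable at $a$. Suppose that $h(a)\in C$ and $h(a)\in\operatorname{int}(C+h'(a)(X))$. Then, for some $m,\delta>0$,*

$$d\big(x,h^{-1}(C-w)\big)\le m\,d(h(x)+w,C)\qquad\forall (x,w)\in B(a,\delta)\times B(0,\delta).$$

For strictly differentiable $h$, Lemma 1.3 follows from the Robinson–Ursescu theorem and the perturbation theorem [5, Theorem 3.3].

## 2. METRIC REGULARITY OF ITERATED MULTIFUNCTIONS

Let $F:X\rightrightarrows X$ and $a\in F(a)$. An *$F$-chain* is a tuple $(x_0,\dots,x_n)$ with $x_{k+1}\in F(x_k)$ for $k<n$. Define $\operatorname{reg}_nF(a)$ as the infimum of all $\tau>0$ for which there are $M,\delta>0$ with the following property. For every $F$-chain $(x_0,\dots,x_n)$ in $B(a,\delta)$ and every $y\in B(a,\delta)$, there is an $F$-chain $(x_0',\dots,x_n')$ with

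$$x_n'=y,\qquad\|x_0'-x_0\|\le\tau\|y-x_n\|,\qquad\max_k\|x_k'-x_k\|\le M\|y-x_n\|. \tag{2.1}$$

The constants $M$ and $\delta$ may depend on $n$ and $\tau$. A restriction on the intermediate variable also appears in the composition rule [17, Proposition 2.1].

We work under the following hypothesis, whose last part is Robinson's condition.

**(A)** $F=G\circ f$, where $G:Y\rightrightarrows X$ is closed and convex, $f:X\to Y$ is strictly differentiable at $a$, $a\in F(a)$, and

$$(f(a),a)\in\operatorname{int}\big(\operatorname{gph}(G)+f'(a)(X)\times\{0\}\big).$$

When $f'(a)$ is onto, as in [17], the displayed condition just says that $a\in\operatorname{int}G(Y)$. The *linearization* of $F$ at $a$ is the closed convex multifunction

$$H(x):=G\big(f(a)+f'(a)x\big)-a .$$

By (A), $0\in H(0)$ and $0\in\operatorname{int}H(X)$.

**Proposition 2.1.** *Assume (A). Then $\operatorname{reg}_nF(a)$ is the infimum of all $\tau>0$ for which there are $t,M>0$ such that every $y\in tB_X$ admits an $H$-chain $(d_0,\dots,d_n)$ with*

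$$d_n=y,\qquad \|d_0\|\le\tau t,\qquad\max_k\|d_k\|\le M. \tag{2.2}$$

*Proof.* After translations we may take $a=0$ and $f(a)=0$. Put $T:=f'(0)$ and $C:=\operatorname{gph}(G)$, and let $g$ be either $f$ or $T$. Lemma 1.3, with $h(x)=(g(x),0)$ and $w=(0,y)$, gives

$$d\big(x,(G\circ g)^{-1}(y)\big)\le m\,d\big((g(x),y),C\big)$$

for $x,y$ near $0$. Hence there are $m_n,\delta_n>0$ with the following property.

($*$) If $z_0,\dots,z_n\in B(0,\delta_n)$ and $d((g(z_k),z_{k+1}),C)\le\eta<\delta_n$ for all $k<n$, then there is a $(G\circ g)$-chain $(z'_k)$ with $z_n'=z_n$ and $\|z_k'-z_k\|\le m_n\eta$ for all $k$.

Indeed, for $k=n-1,\dots,0$ choose $z_k'\in(G\circ g)^{-1}(z'_{k+1})$ with $\|z_k'-z_k\|\le 2m(\eta+\|z'_{k+1}-z_{k+1}\|)$.

Fix $\varepsilon>0$. Suppose first that $\tau,t,M$ satisfy (2.2). Let $(x_k)$ be an $F$-chain in $B(0,\delta)$ and let $y\in B(0,\delta)\setminus\{x_n\}$, where $\delta<t/2$. Put $s:=\|y-x_n\|/t\in(0,1)$. Take the chain $(d_k)$ of (2.2) ending at $(y-x_n)/s$, and set $z_k:=x_k+sd_k$. Then $z_n=y$, and convexity gives

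$$(1-s)(f(x_k),x_{k+1})+s(Td_k,d_{k+1})\in C .$$

If $\delta$ is small enough, strict differentiability therefore yields

$$d\big((f(z_k),z_{k+1}),C\big)\le\|f(z_k)-f(x_k)-sTd_k\|+s\|(f(x_k),x_{k+1})\|\le\varepsilon st .$$

By ($*$) with $g=f$, (2.1) holds with the constants $\tau+m_n\varepsilon$ and $M/t+m_n\varepsilon$.

Conversely, suppose that $\tau,M,\delta$ satisfy (2.1). Apply (2.1) to the zero chain and $y\in tB_X$. For small $t$, the resulting chain satisfies

$$d\big((Tx_k',x_{k+1}'),C\big)\le\|f(x'_k)-Tx'_k\|\le\varepsilon t.$$

By ($*$) with $g=T$, (2.2) holds with $\tau+m_n\varepsilon$ in place of $\tau$. Since $\varepsilon$ is arbitrary, the two infima agree. ∎

**Corollary 2.2.** *Let $H:X\rightrightarrows X$ be closed and convex with $0\in H(0)\cap\operatorname{int}H(X)$. Then $\operatorname{reg}H^n(0|0)\le\operatorname{reg}_nH(0)$. Equality holds if $X$ is finite dimensional or $H$ maps bounded sets to bounded sets.*

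*Proof.* By Lemma 1.2, $\operatorname{reg}H^n(0|0)$ is the infimum of those $\tau>0$ for which $tB_X\subset H^n(\tau tB_X)$ for some $t>0$. This is (2.2) without its last requirement, so the inequality follows.

That requirement is automatic if $H$ is bounded on bounded sets. In finite dimensions, choose finitely many points of $tB_X$ whose convex hull contains $(1-\varepsilon)tB_X$. Convex combinations of their chains give (2.2) with $(1-\varepsilon)t$ and $\tau/(1-\varepsilon)$ in place of $t$ and $\tau$. ∎

## 3. THE SPECTRAL RADIUS FORMULA

Let $K\subset Z$ be a closed convex cone and let $P,Q:Z\to X$ be bounded linear operators. Give $E:=K-K$ the norm

$$|v|:=\inf\{\|v'\|+\|v''\|:\ v=v'-v'',\ v',v''\in K\}.$$

Then $\|v\|\le|v|$, with equality on $K$. Since $K$ is closed, absolutely convergent series in $E$ converge, so $E$ is a Banach space. Put

$$\Sigma(P,Q):=\{\lambda\ge0:(Q-\lambda P)(K)\ne X\}\cup\{\lambda\in\mathbb C:(Q-\lambda P)(E_{\mathbb C})\ne X_{\mathbb C}\}.$$

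An *orbit* of $y\in X$ is a sequence $(w_k)_{k\ge0}$ in $K$ with

$$Qw_0=y,\qquad Qw_{k+1}=Pw_k\quad(k\ge0).$$

Equivalently, $(Q-\lambda P)\sum_k\lambda^kw_k=y$ as formal power series. Call $r>0$ *admissible* for $(P,Q)$ if there is $M$ such that every $y\in X$ has an orbit with $\|w_k\|\le Mr^{-k}\|y\|$ for all $k$. If $Q(K)=X$, repeated use of Lemma 1.1 shows that all small $r$ are admissible.

**Theorem 3.1.** *Let $\rho:=d(0,\Sigma(P,Q))$. Every $r\in(0,\rho)$ is admissible, and no $r>\rho$ is admissible.*

Its proof comes last in this section. We first derive the main result from it.

**Theorem 3.2.** *Assume (A), and let $H$ be the linearization of $F$ at $a$. Then $d(0,\sigma(H))>0$ and*

$$\lim_{n\to\infty}\big(\operatorname{reg}_nF(a)\big)^{1/n}=\inf_{n\ge1}\big(\operatorname{reg}_nF(a)\big)^{1/n}=\frac1{d(0,\sigma(H))}. \tag{3.1}$$

*Proof.* In $Z:=X\times X\times\mathbb R$ consider the closed convex cone

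$$K:=\{t(x,y,1):\ t\ge0,\ (x,y)\in\operatorname{gph}(H)\cap(B_X\times B_X)\}, \tag{3.2}$$

and let $P,Q$ be the first two coordinate projections. Since $\operatorname{gph}(H)$ is convex and contains $0$,

$$w\in K,\ \|w\|\le1\ \Longrightarrow\ (Pw,Qw)\in\operatorname{gph}(H), \tag{3.3}$$

$$(x,y)\in\operatorname{gph}(H)\ \Longrightarrow\ \big(x,y,\max\{1,\|x\|,\|y\|\}\big)\in K. \tag{3.4}$$

These implications and Lemma 1.1 show that $\Sigma(P,Q)=\sigma(H)$. As $0\in\operatorname{int}H(X)$, we have $Q(K)=X$. Hence some $r$ is admissible, and $\rho:=d(0,\sigma(H))>0$ by Theorem 3.1.

Let $0<r<\rho$, and let $M$ be an admissibility constant for $r$. Fix $n$. If $t$ is small, the orbit of each $y\in tB_X$ satisfies $\|w_k\|\le1$ for $k<n$. By (3.3), $(Qw_n,Qw_{n-1},\dots,Qw_0)$ is then an $H$-chain. Proposition 2.1 gives $\operatorname{reg}_nF(a)\le Mr^{-n}$. Thus $\limsup_n(\operatorname{reg}_nF(a))^{1/n}\le1/\rho$.

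Now let $\tau>\operatorname{reg}_nF(a)$. By Proposition 2.1, (3.4) and homogeneity, there is $M'$ such that every $y\in X$ admits $w_0,\dots,w_{n-1}\in K$ with

$$Qw_0=y,\qquad Qw_{k+1}=Pw_k\ \ (k<n-1),\qquad\|w_k\|\le M'\|y\|,\qquad\|Pw_{n-1}\|\le\tau\|y\|.$$

Repeat this with $Pw_{n-1}$ in place of $y$, and so on. The resulting orbits show that $\tau^{-1/n}$ is admissible, so $\tau^{-1/n}\le\rho$. Therefore $(\operatorname{reg}_nF(a))^{1/n}\ge1/\rho$ for every $n$. ∎

**Remark.** Each feature of (3.1) is needed.

(i) A rotation $H$ of the plane through a right angle has $\sigma_{\mathbb R}(H)=\emptyset$, while $H(x)=[x,+\infty)$ on $\mathbb R$ has $\sigma_{\mathbb C}(H)=\emptyset$. In both cases the rate is $1$. So neither part of $\sigma(H)$ can be omitted.

(ii) For $H(x)=[-x,+\infty)$ we have $\sigma_{\mathbb R}(H)=\{-1\}$, but $H^2(0)=\mathbb R$ and the rate is $0$. So the negative part of $\sigma_{\mathbb R}(H)$ must be discarded.

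(iii) Let $J$ be a compact operator on $\ell^2$ with dense range, and let $H(u,v):=\{u+Jv\}\times\ell^2$ on $X=\ell^2\times\ell^2$. Then $\sigma(H)=\{1\}$. However, $H^2(\varepsilon B_X)=X$ for every $\varepsilon>0$, so $\operatorname{reg}H^n(0|0)=0$ for $n\ge2$. Hence the last requirement in (2.1) cannot be dropped.

We turn to Theorem 3.1. Let $\chi_0:=1$ and $\chi_k:=0$ for $k\ne0$. A *Green sequence* for $y$ is a two-sided sequence $(u_k)_{k\in\mathbb Z}$ in $K$ with

$$Qu_k-Pu_{k-1}=\chi_ky\qquad\forall k\in\mathbb Z .$$

The next lemma is the central step. Its proof begins with the localization used for Wiener's lemma and its operator versions [3]. It then restores the cone constraint by adding stationary solutions with a slowly varying weight. The errors so produced are finite sums of scalar sequences times single vectors, and this form allows the construction to be repeated without an interior point of $K$.

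**Lemma 3.3.** *Suppose that $\Sigma(P,Q)$ does not meet the unit circle. Then there are $\theta\in(0,1)$ and $M>0$ such that every $y\in X$ has a Green sequence with $\|u_k\|\le M\theta^{|k|}\|y\|$ for all $k$.*

*Proof.* All constants below are independent of $y$.

*Step 1: a solution in $E$.* Let $|z_0|=1$. By the open mapping theorem for $Q-z_0P:E_{\mathbb C}\to X_{\mathbb C}$, there are a constant $m>0$ and vectors $b_j\in E_{\mathbb C}$ with

$$(Q-z_0P)b_0=y,\qquad(Q-z_0P)b_{j+1}=Pb_j,\qquad|b_j|\le m^{j+1}\|y\|.$$

On the disc $|z-z_0|<1/(2m)$, the function $b(z):=\sum_j(z-z_0)^jb_j$ solves $(Q-zP)b(z)=y$. There $b$, $b'$ and $b''$ are bounded by a constant times $\|y\|$.

Cover the circle by finitely many such discs and fix a subordinate smooth partition of unity. Patching the local solutions gives an $E_{\mathbb C}$-valued function $V$ on the circle with $(Q-zP)V(z)=y$, whose $C^2$-norm is at most a constant times $\|y\|$. Let $v_j\in E$ be the real part of its $j$th Fourier coefficient. Then

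$$Qv_j-Pv_{j-1}=\chi_jy,\qquad|v_j|\le\frac{c\|y\|}{1+j^2}\qquad\forall j\in\mathbb Z. \tag{3.5}$$

*Step 2: stationary majorants.* Write $v_j=v_j'-v_j''$ with $v_j',v_j''\in K$ and $\|v'_j\|+\|v_j''\|\le2|v_j|$. Since $(Q-P)(K)=X$, Lemma 1.1 gives $e_j\in K$ with

$$(Q-P)e_j=-(Q-P)(v_j'+v_j'')$$

and with norm at most a constant times $|v_j|$. Put $h_j:=v_j'+v_j''+e_j$. Then

$$Qh_j=Ph_j,\qquad h_j+sv_j\in K\ \ (|s|\le1),\qquad\sum_j(\|v_j\|+\|h_j\|)\le c_1\|y\|. \tag{3.6}$$

*Step 3: an approximate solution in $K$.* Let $N\ge1$ be an integer, to be fixed shortly. Put $\theta:=2^{-1/(N+1)}$ and $\phi_k:=\theta^{|k|}$. Then

$$\phi_{k-j}\le2\phi_k\quad(|j|\le N+1),\qquad|\phi_k-\phi_{k-1}|\le(\theta^{-1}-1)\phi_k. \tag{3.7}$$

Say that a sequence in $X$ is *elementary of size $s$* if it can be written as $(\psi_ky)_{k\in\mathbb Z}$, with real $\psi_k$, $|\psi_k|\le\phi_k$ and $\|y\|=s$. Given such a representation, construct $v_j,h_j$ from $y$ and set

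$$w_k:=\sum_{|j|\le N}\big(\psi_{k-j}v_j+2\phi_kh_j\big).$$

By (3.6) and (3.7), each summand lies in $K$, and $\|w_k\|\le2c_1\phi_k\|y\|$. With $h:=\sum_{|j|\le N}h_j$, the identities in (3.5) and (3.6) give

$$Qw_k-Pw_{k-1}=\psi_ky+\psi_{k+N}Qv_{-N}-\psi_{k-N-1}Pv_N+2(\phi_k-\phi_{k-1})Ph .$$

By (3.7), the last three terms are elementary sequences of sizes

$$2\|Qv_{-N}\|,\qquad2\|Pv_N\|,\qquad2(\theta^{-1}-1)\|Ph\|.$$

Since $\theta\to1$ as $N\to\infty$, (3.5) and (3.6) allow us to fix $N$, independently of $y$ and $\psi$, so that these sizes add up to at most $\|y\|/2$.

*Step 4: iteration.* Apply Step 3 to the elementary sequence $(\chi_ky)$. Then apply it to the negative of each of the three error terms, and continue in this way. After $p$ rounds, the remaining error is a sum of $3^p$ elementary sequences of total size at most $2^{-p}\|y\|$.

The sum of all the sequences $(w_k)$ so obtained converges absolutely at each index. Its limit satisfies $u_k\in K$, $\|u_k\|\le4c_1\phi_k\|y\|$ and $Qu_k-Pu_{k-1}=\chi_ky$. ∎

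The second lemma transfers the decay of Green sequences to orbits.

**Lemma 3.4.** *Let $\gamma_k\ge0$ for $k\in\mathbb Z$, and suppose that every $y\in X$ has a Green sequence with $\|u_k\|\le\gamma_k\|y\|$. Suppose also that $r^{-n}\gamma_{-n}\to0$ as $n\to\infty$ for some admissible $r$. Then there are $n\geq 1$ and $M>0$ such that every $y\in X$ has an orbit with*

$$\|w_k\|\le M\|y\|\quad(k<n),\qquad\|w_k\|\le M\gamma_{k-n}\|y\|\quad(k\ge n). \tag{3.8}$$

*Proof.* Let $M_1$ be an admissibility constant for $r$. Fix $n$ with $\|Q\|\|P\|M_1r^{1-n}\gamma_{-n}\le1/2$. Given $y$, take an orbit $(\bar w_k)$ with $\|\bar w_k\|\le M_1r^{-k}\|y\|$, and take a Green sequence $(u_k)$ for $P\bar w_{n-1}$ as in the hypothesis. Define

$$w_k:=\bar w_k+u_{k-n}\quad(0\le k<n),\qquad w_k:=u_{k-n}\quad(k\ge n).$$

At the junction, $Qw_n=Qu_0=Pu_{-1}+P\bar w_{n-1}=Pw_{n-1}$. Hence $(w_k)$ is an orbit of $y+Qu_{-n}$. It satisfies bounds of the form (3.8), and $\|Qu_{-n}\|\le\|y\|/2$.

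Repeat the construction with $-Qu_{-n}$ in place of $y$, and so on. The sum of the resulting orbits is an orbit of $y$ that satisfies (3.8) with twice the constant. ∎

*Proof of Theorem 3.1.* Let $r$ be admissible and $|\lambda|<r$. For the corresponding orbit of $y$, the series $\sum_k\lambda^kw_k$ converges in $E_{\mathbb C}$, and its sum lies in $K$ if $\lambda\ge0$. The operator $Q-\lambda P$ maps this sum to $y$. Thus $\lambda\notin\Sigma(P,Q)$, and so $r\le\rho$.

For the other assertion we may assume that $\rho>0$. Then $Q(K)=X$, so the supremum $R$ of the admissible numbers is positive. Every number in $(0,R)$ is admissible.

Suppose that $R<\rho$. Then Lemma 3.3 applies to $(RP,Q)$. Multiplying the $k$th terms of its Green sequences by $R^{-k}$, we obtain Green sequences for $(P,Q)$ with

$$\gamma_k=M\theta^{|k|}R^{-k}.$$

Any $r\in(\theta R,R)$ is admissible and satisfies $r^{-n}\gamma_{-n}=M(\theta R/r)^n\to0$. By Lemma 3.4, $R/\theta$ is admissible, contrary to the definition of $R$. Hence $R=\rho$. ∎

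## 4. CONTROLLABILITY AND STABILITY IN BANACH SPACES

By (3.1), the spectrum is empty exactly when the moduli decrease faster than every exponential. Under either of two additional hypotheses, this already forces exact controllability.

**Theorem 4.1.** *Let $H:X\rightrightarrows X$ be closed and convex with $0\in H(0)$. Assume that either*

(a) *$0\in\operatorname{int}\operatorname{dom}(H)$, or*

(b) *$X$ is finite dimensional and $\operatorname{gph}(H)$ is polyhedral.*

*Then $0\in\operatorname{int}H^n(0)$ for some $n$ if and only if $\sigma(H)=\emptyset$.*

Case (b) imposes no condition on the domain. Its proof uses the classical device of multiplying a polynomial by a series so as to make its coefficients nonnegative. Related positivity results for modules of polynomials are due to Einsiedler, Mouat and Tuncel [6].

*Proof.* Take $K,P,Q$ as in (3.2), so that $\Sigma(P,Q)=\sigma(H)$. If $0\in\operatorname{int}H^n(0)$, then (3.4) and homogeneity give every $y$ a finitely supported orbit. The finite sums $\sum_k\lambda^kw_k$ show that $\sigma(H)=\emptyset$.

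Conversely, let $\sigma(H)=\emptyset$. By Theorem 3.1, every $r>0$ is admissible. It suffices to find $M,\ell>0$ and an integer $d$ such that every $y$ has a Green sequence with

$$u_k=0\quad(k>d),\qquad\|u_k\|\le M\ell^{-k}\|y\|\quad(k\le d). \tag{4.1}$$

Indeed, Lemma 3.4 with $r>\ell$ then gives orbits that vanish beyond a fixed index and are bounded by a constant times $\|y\|$. For small $y$, (3.3) turns them into chains of a fixed length from $0$ to $y$.

In case (a) we have $P(K)=X$. Put $u_k:=0$ for $k\ge0$. Use Lemma 1.1 to solve $Pu_{-1}=-y$, and then $Pu_{k-1}=Qu_k$ for $k\le-1$. This gives (4.1).

In case (b), choose points $(x_i,y_i)\in\operatorname{gph}(H)$, $1\le i\le m$, that generate the cone $\mathbb R_+\operatorname{gph}(H)$. Replace $K$ by $\mathbb R^m_+$ with the $\ell^1$-norm, and replace $P,Q$ by the matrices with columns $x_i,y_i$. Both (3.3) and $\Sigma(P,Q)=\sigma(H)$ remain true. By taking nonnegative combinations, it is enough to prove (4.1) for the finitely many vectors $y$ consisting of a basis and its negatives. Fix such a $y$.

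Let $\mathbf 1:=(1,\dots,1)$. For every $\lambda\ge0$, the equation $(Q-\lambda P)(\mathbf 1+e)=0$ has a solution $e\ge0$ supported on linearly independent columns of $Q-\lambda P$. One support, with one nonzero minor, occurs for an unbounded set of $\lambda$. Cramer's rule then gives a rational solution $e(\lambda)$ that is nonnegative for all large $\lambda$. Multiplying $\mathbf 1+e(\lambda)$ by a monic common denominator, we obtain a vector polynomial $h(\lambda)=\sum_{i\geq 0}h_i\lambda^i$. It satisfies $(Q-\lambda P)h(\lambda)=0$, and each of its components has a positive leading coefficient.

Since $Q-\lambda P$ has full row rank, there is also a rational $v(\lambda)$ with $(Q-\lambda P)v(\lambda)=y$. Expand it at infinity as $\sum_{k\le N}v_k\lambda^k$, and put $v_k:=0$ for $k>N$. Choose $\ell$ so large that $\sup_k\ell^k\|v_k\|<\infty$, all tails $\sum_{i\ge j}h_i\ell^i$ are nonnegative, and every component of $h(\ell)$ is positive. The formal series $h(\lambda)\sum_{j\le N}(\lambda/\ell)^j$ is annihilated by $Q-\lambda P$, and its coefficients are

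$$g_k=\ell^{-k}\sum_{i\ge k-N}h_i\ell^i\ \ge0 .$$

They vanish for large $k$ and equal $\ell^{-k}h(\ell)$ for $k\le N$. Thus, for large $c$, the sequence $u_k:=v_k+cg_k$ is a Green sequence satisfying (4.1). ∎

**Remark.** Without (a) and (b), the theorem fails already in $\mathbb R^2$. Consider the closed convex cone

$$C:=\{(\alpha,\beta,\gamma):\ \alpha\ge0,\ \alpha+\gamma\ge0,\ \beta^2\le\alpha(\alpha+\gamma)\}$$

and put $H(\alpha,\beta):=\{(\beta,\gamma):(\alpha,\beta,\gamma)\in C\}$. The linear map $(\alpha,\beta,\gamma)\mapsto(\beta-\lambda\alpha,\gamma-\lambda\beta)$ is onto for every $\lambda$. For real $\lambda$ it annihilates the interior point $(1,\lambda,\lambda^2)$ of $C$. Hence $\sigma(H)=\emptyset$. Nevertheless, $H^n(0)=\{0\}\times\mathbb R_+$ for all $n\ge1$.

**Corollary 4.2.** *Assume (A). Suppose that $f(a)\in\operatorname{int}\operatorname{dom}(G)$ and that the linearization $H$ satisfies $\sigma(H)=\emptyset$. Then there are $n\geq1$ and $\delta>0$ such that $y\in F^n(x)$ for all $x,y\in B(a,\delta)$.*

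*Proof.* The Robinson–Ursescu theorem applies to $G^{-1}$, and $f$ is Lipschitz near $a$. So there is $\ell\ge1$ such that, for $u,u',v$ near $a$ with $v\in F(u)$, some $v'\in F(u')$ satisfies $\|v'-v\|\le\ell\|u'-u\|$. Consequently, the first term of a chain $(x_0,\dots,x_n)$ close to $a$ can be moved to any nearby point, with each term moving at most $\ell^n$ times as far.

By Theorem 3.2, choose $n$ and $\tau>\operatorname{reg}_nF(a)$ with $\ell^n\tau<1$. Start with the constant chain. Alternately move its first term to $x$ as above and its last term to $y$ by (2.1). Each further pair of moves multiplies the endpoint error by at most $\ell^n\tau$. The total displacement is therefore at most a constant times $\delta$, so all moves are permitted when $\delta$ is small. The chains converge. Since $\operatorname{gph}(F)$ is closed near $(a,a)$, their limit is a chain from $x$ to $y$. ∎

Finally, consider the differential inclusion

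$$x'(t)\in H(x(t)), \tag{DI}$$

whose solutions are taken to be continuously differentiable. In finite dimensions, parts (i) and (ii) below correspond to the theorems of Smirnov [15] and of Aubin, Frankowska and Olech [2]. The latter extends the conic case of Brammer's criterion [4]. We pass from discrete to continuous time by exponential series, as in [1].

**Theorem 4.3.** *Let $H$ be a closed convex process on a Banach space $X$ with $\operatorname{dom}(H)=X$. Put $\Lambda:=\sigma_{\mathbb R}(H)\cup\sigma_{\mathbb C}(H)$ and $s:=\sup\{\operatorname{Re}\lambda:\lambda\in\Lambda\}$, where $\sup\emptyset=-\infty$.*

(i) *For every $\beta>s$ there is $M$ such that each $x_0\in X$ is the initial value of a solution of (DI) with*

$$\|(x(t),x'(t))\|\le Me^{\beta t}\|x_0\|\qquad\forall t\ge0. \tag{4.2}$$

*For $\beta<s$ there is no such $M$.*

(ii) *Every point of $X$ can be reached from $0$ by a solution of (DI) if and only if $\Lambda=\emptyset$. In that case there is $T>0$ such that any two points are joined by a solution on $[0,T]$.*

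*Proof.* Let $K:=\operatorname{gph}(H)$ and let $P,Q$ be the coordinate projections, so that $P(K)=X$. Let $\omega\in\mathbb R$. An orbit of $x_0$ for the pair $(Q+\omega P,P)$ satisfies $Pw_0=x_0$ and $Pw_{k+1}=(Q+\omega P)w_k$. If $\|w_k\|\le Mq^k\|x_0\|$, then

$$w(t):=e^{-\omega t}\sum_{k\ge0}\frac{t^k}{k!}w_k\in K,\qquad(Pw)'=Qw,\qquad\|w(t)\|\le Me^{(q-\omega)t}\|x_0\|. \tag{4.3}$$

Thus $Pw$ solves (DI) with initial value $x_0$.

Since $P(K)=X$, some number $1/\ell$ is admissible for both pairs $(Q,P)$ and $(-Q,P)$. By Theorem 3.1, $|\lambda|\le\ell$ for all $\lambda\in\Lambda$. Moreover, (4.3) with $\omega=0$, applied to $-H$, shows that $\xi'\in-H(\xi)$ has a solution satisfying (4.2) with $\beta=\ell$ for every initial value.

(i) Let $\beta>s$. For $\lambda\in\Lambda$ and $\omega>0$ we have

$$|\lambda+\omega|\le\omega+\operatorname{Re}\lambda+\frac{\ell^2}{2\omega}.$$

Hence, for large $\omega$, the number $q:=\omega+\beta$ is positive and exceeds $\sup_{\lambda\in\Lambda}|\lambda+\omega|$. Let $\mu\in\Sigma(Q+\omega P,P)$. Then $\mu\ne0$, and the identity

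$$P-\mu(Q+\omega P)=-\mu\big(Q-(\mu^{-1}-\omega)P\big)$$

shows that $\mu^{-1}-\omega\in\Lambda$. So $1/q<d(0,\Sigma(Q+\omega P,P))$, and $1/q$ is admissible for this pair by Theorem 3.1. Now (4.3) gives (4.2).

Conversely, suppose that (4.2) can be achieved for every $x_0$, and let $\operatorname{Re}\lambda>\beta$. Put

$$w:=\int_0^\infty e^{-\lambda t}(x(t),x'(t))\,dt .$$

If $\lambda$ is real, then $w\in K$. In general $w\in E_{\mathbb C}$, as one sees by splitting the real and imaginary parts of $e^{-\lambda t}$ into positive and negative parts. Since $(Q-\lambda P)w=-x_0$ and $x_0$ is arbitrary, $\lambda\notin\Lambda$. Hence $s\le\beta$.

(ii) If a solution joins $0$ to $y$ on $[0,T]$, then $Q-\lambda P$ maps $\int_0^Te^{\lambda(T-t)}(x(t),x'(t))\,dt$ to $y$. As in (i), reachability of every $y$ therefore gives $\Lambda=\emptyset$.

Conversely, let $\Lambda=\emptyset$ and $x_0\in X$. Take the solution $x$ from (i) with $\beta=-\ell-1$. For $T>0$, take the solution of $\xi'\in-H(\xi)$ described above with $\xi(0)=-x(T)$. Since $K$ is a convex cone,

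$$z(t):=x(t)+\xi(T-t)$$

solves (DI) on $[0,T]$. It satisfies $z(T)=0$ and $z(0)=x_0+\xi(T)$, where $\|\xi(T)\|\le ce^{-T}\|x_0\|$ with $c$ independent of $T$ and $x_0$.

Fix any $T$ with $ce^{-T}\le1/2$. Repeat the construction with $-\xi(T)$ in place of $x_0$, and so on. The resulting series converges in $C^1([0,T],X)$ to a solution joining $x_0$ to $0$.

The same argument applies to $-H$, whose spectral set is $-\Lambda=\emptyset$. Reversing time gives solutions of (DI) joining $0$ to any prescribed point, for all large $T$. Adding solutions of the two kinds joins any two points. ∎

For example, let $V$ be a bounded operator on a Banach space $Y$, and let $Y_+$ be a closed convex cone with $Y_+-Y_+=Y$. The cone may have empty interior, as does the positive cone of $L^2(0,1)$. For $H(u,v):=\{v\}\times(Y_+-Vu)$ we have $\sigma_{\mathbb C}(H)=\emptyset$. By Theorem 4.3, the system $u''+Vu\in Y_+$ is exactly controllable in $(u,u')$ if and only if $(V+\alpha I)(Y)+Y_+=Y$ for every $\alpha\ge0$.
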